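# Exact Discounted Shortest Paths and Deterministic Markov Decision Processes Need Polynomially Many Passes or Almost Quadratic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an unconditional streaming lower bound for discounted Deterministic Markov Decision Processes (DMDPs). For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Any randomized algorithm that reads the edges of an $n$-vertex DMDP in worst-case order, and finds an optimal strategy, needs $n^{\delta}$ passes or $n^{2-\varepsilon}$ bits of memory. This holds with the single discount factor $1-1/n$ and integer costs of $O(\log n)$ bits. It already holds for computing one discounted distance in an acyclic graph, exactly or with additive error $2^{-n^\varepsilon}$. The earlier pass lower bounds that we know of for shortest path problems are at most logarithmic. Our proof depends on discounting and does not apply to ordinary shortest paths.

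## 1 Introduction

A *Deterministic Markov Decision Process* (DMDP) is a directed graph with edge costs in which a controller walks forever. In the discounted version, the cost of the $i$-th step is weighted by $\lambda^i$, and the controller minimizes the weighted sum. If the walk must instead end at a given target, we get the *discounted shortest path* problem.

These problems are easy in the usual models of computation. Papadimitriou and Tsitsiklis [16] showed that discounted DMDPs are in NC. Madani, Thorup and Zwick [14] solved them in $O(mn)$ time on graphs with $n$ vertices and $m$ edges. They also gave an algorithm for all-pairs discounted distances, which was improved by Karczmarz [13].

The $O(mn)$-time algorithm of [14], like value iteration and policy iteration, sweeps repeatedly through the edges. It makes $\Theta(n)$ sweeps. Could a better method manage with, say, polylogarithmically many, without storing the whole graph? This is a question about *streaming algorithms* [8], which make passes over the edges and may compute freely within a limited memory.

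For ordinary shortest paths, the bounds known to us are far apart. With $\tilde O(n)$ memory, Hoppenworth, Li, Mahabadi and Tarnawski [12] use $n^{1/3+o(1)}$ passes, while Guruswami and Onak [11] showed that $\Omega(\log n/\log\log n)$ passes are needed. Chen et al. [7] showed that $o(\sqrt{\log n})$ passes require $n^{2-o(1)}$ memory. Both lower bounds hold for reachability, and hence for discounted paths.

Polynomial pass lower bounds are known for a few other graph problems. Assadi, Chen and Khanna [2] obtained them for the lexicographically first maximal independent set, and for minimum $s$–$t$ cuts with capacities exponential in the number of passes. Assadi et al. [3] obtained them for $k$-cores. All of these problems are P-complete (see [10]).

We show that discounted shortest paths need polynomially many passes, even with $n^{2-\varepsilon}$ memory. The hard instances are acyclic, and all their numbers have $O(\log n)$ bits. The same bound follows for DMDPs and for linear systems with two variables per inequality.

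Our starting point is an observation of [14]: the best way of reaching a vertex depends on the cost of what comes after it. We use this to store a *stack* of bits in the cost of a path. A path can then go through a vertex shared by many stack contents without forgetting which one it has. As a result, about $n$ set intersection problems, each of size about $n$, fit on $n$ vertices, and a shortest path can consult them adaptively.

We borrow several ideas. Hiding a pointer in a set intersection problem is due to [2], and extends classical pointer chasing [15]. Selecting a path by its slope is a standard device for parametric shortest paths [6]. Erasing a bit by computing it again is due to Bennett [5]. The new parts are the stack construction and a round lower bound for the recursive problem that it can solve. In this problem a protocol may usefully work on many guesses about the future at once, so we analyze it with a potential function.

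Section 2 states the result. Section 3 proves the round lower bound, Section 4 constructs the graphs, and Section 5 combines the two.

## 2 Discounted paths in the streaming model

Let $G=(V,E,c)$ be a directed graph with edge costs, and let $0<\lambda<1$. A path with edges $e_0,e_1,\ldots$ has *discounted cost* $\sum_i\lambda^ic(e_i)$. We write $d(s,t)$ for the least discounted cost of a path from $s$ to $t$. Our graphs are acyclic, and every vertex can reach $t$. Adding a loop of cost $0$ at $t$ gives a DMDP in which the value of $v$ is $d(v,t)$.

A streaming algorithm knows $n,\lambda,s$ and $t$. In each *pass* it sees the edges and their costs in the same, adversarially chosen, order. It may use random bits and unlimited computation. Only its memory is bounded.

**THEOREM 2.1.** *For every $0<\varepsilon\le1$ there is a $\delta=\Omega(\varepsilon^3/\log(2/\varepsilon))$ such that the following holds for all sufficiently large $n$. Let $\lambda=1-1/n$, and consider acyclic $n$-vertex graphs with costs in $\{1,\ldots,13n^3\}$. A streaming algorithm that performs one of the following tasks with probability at least $2/3$ makes more than $n^\delta$ passes or uses more than $n^{2-\varepsilon}$ bits of memory:*

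*(i) deciding whether $d(s,t)<3n^3$;*

*(ii) computing $d(s,t)$ with additive error at most $2^{-n^\varepsilon}$;*

*(iii) finding an optimal action at $s$ in the corresponding DMDP.*

Consider the inequalities $x(v)\le c(v,v')+\lambda x(v')$, for $(v,v')\in E$, together with $x(t)\le0$ and $x(s)\ge3n^3$. They are feasible if and only if $d(s,t)\ge3n^3$. We therefore get:

**COROLLARY 2.1.** *The same bound holds for deciding the feasibility of a stream of $O(n^2)$ linear inequalities in $n$ variables, with at most two variables per inequality and integer coefficients of $O(\log n)$ bits.*

## 3 A recursive lookup problem

Fix integers $k\ge2$ and $h\ge1$, and let $N=2^{kh}$. Consider the complete $(k+1)$-ary tree of height $h$. Its *nodes* are the strings of length at most $h$ over $\{0,\ldots,k\}$. The children of $u$ are $u0,\ldots,uk$. Let $\|u\|\le kh$ be the sum of the symbols of $u$. A *context* of $u$ is a string $\sigma\in\{0,1\}^{\|u\|}$.

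For every leaf $u$ and every context $\sigma$ of $u$, the input contains two sets
$$X(u,\sigma),\,Y(u,\sigma)\subseteq U=\{0,1\}\times\{1,\ldots,N\}.$$
They have exactly one common element $e(u,\sigma)$, and $f(u,\sigma)$ is its first coordinate. For an inner node $u$ we define
$$a_i=f(ui,\ \sigma a_0\cdots a_{i-1})\quad(0\le i\le k),\qquad f(u,\sigma)=a_k.$$
The *answer* is the value of $f$ at the root, whose context is empty.

The recursion gives each node $u$ a *true context* $S_u$ and a bit $Z_u=f(u,S_u)$. They satisfy
$$S_{ui}=S_uZ_{u0}\cdots Z_{u(i-1)},\qquad Z_{uk}=Z_u.$$
If $u$ is a leaf, then $S_u$ depends only on the sets of lexicographically smaller leaves.

**The protocols.** Each leaf $u$ has a *pair* of players. One holds all the sets $X(u,\cdot)$, and the other holds all the sets $Y(u,\cdot)$. In each of $p$ *rounds*, the pairs speak in decreasing lexicographic order, and each player writes $M$ bits on a public board. The transcript $\Pi$ thus has $K=2(k+1)^hpM$ bits. We assume that a protocol is defined for arbitrary sets, whatever their intersections.

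**The distribution.** The elements $e(u,\sigma)$ are chosen uniformly from $U$. Every other element of each problem $(u,\sigma)$ picks one of the two players at random as its *owner*, and enters the owner's set with probability $1/2$. All choices are independent.

**THEOREM 3.1.** *Let $0<\eta\le1/4$ and $1\le p\le(1+\eta)^{\eta h}$. If the transcript of a deterministic $p$-round protocol gives the answer with probability at least $2/3$, then*
$$M\ \ge\ \frac{N^{2-3\eta}}{1440\,(96k^5)^h}.$$

For a bit $Z$ and a random variable $W$, let $\operatorname{bias}(Z\mid W)=|\mathbb E[(-1)^Z\mid W]|$. This is a function of $W$.

### 3.1 The cost of learning the bits

We first show that a protocol learns about $K/N$ of the hidden bits in total. We use the method of Bar-Yossef et al. [4], with a second planted element as in Göös and Watson [9].

The *Hellinger distance* is defined by $H^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$. It is a metric, and $H^2$ is jointly convex. If a uniform bit selects one of $P$ and $Q$, then the mutual information between the bit and a sample is at least $H^2(P,Q)$ (see [4]).

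**LEMMA 3.1.** *Summing over all leaves and their contexts,*
$$\sum_{u,\sigma}\mathbb E\big[\operatorname{bias}(f(u,\sigma)\mid\Pi)^2\big]\le 80K/N.$$
*The same holds for every prefix of $\Pi$.*

*Proof.* Fix the vector $e$ of all common elements, and let $P^e$ be the resulting distribution of $\Pi$. A *position* is a triple $\iota=(u,\sigma,i)$ with $i\in U\setminus\{e(u,\sigma)\}$. Let $P^{e+\iota}$ be the distribution of $\Pi$ when $i$ is also put in both sets of $(u,\sigma)$.

Let $I_\iota$ be the mutual information between $\Pi$ and the two membership bits at $\iota$, conditioned on all the owners. Given the owners, different positions are independent. Hence $\sum_\iota I_\iota\le K$.

Fix $\iota$ and the owners of all other positions. Let $P_{xy}$ be the distribution of $\Pi$ when the membership bits at $\iota$ are set to $x$ and $y$. The inputs of all players are now independent, so $P_{xy}(\pi)$ is a product of a function of $(\pi,x)$ and a function of $(\pi,y)$. Put $a=H(P_{00},P_{10})$ and $b=H(P_{00},P_{01})$. The product form gives
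$$H(P_{00},P_{11})=H(P_{01},P_{10})\le a+b.$$
Each of $P_{00},P_{01},P_{10}$ is therefore at squared distance at most $5(a^2+b^2)$ from $P_{11}$, and so is any mixture of them. The average of $(a^2+b^2)/2$ over the other owners is at most $I_\iota$. By convexity,
$$\sum_\iota H^2(P^e,P^{e+\iota})\le10K.\tag{1}$$

Now fix $(u,\sigma)$, and let $Q_z$ be the distribution of $\Pi$ given $f(u,\sigma)=z$. Choose random vectors $e^0,e^1$ that agree outside $(u,\sigma)$, with $e^0(u,\sigma)$ and $e^1(u,\sigma)$ independent and uniform in the two halves of $U$. Planting both elements gives a distribution that has the form $P^{e^0+\iota}$ and also the form $P^{e^1+\iota'}$. Convexity and the triangle inequality through this distribution give
$$H^2(Q_0,Q_1)\le\frac4N\,\mathbb E_e\sum_{i\ne e(u,\sigma)}H^2\big(P^e,P^{e+(u,\sigma,i)}\big).$$
Finally,
$$\mathbb E\big[\operatorname{bias}(f(u,\sigma)\mid\Pi)^2\big]=\sum_\pi\frac{(Q_0(\pi)-Q_1(\pi))^2}{2(Q_0(\pi)+Q_1(\pi))}\le2H^2(Q_0,Q_1).$$
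Summing over $(u,\sigma)$ and using (1) proves the bound. It extends to prefixes by Jensen's inequality. $\square$

Let $\Pi_\tau$ be the transcript of the first $\tau$ rounds. For every node $u$, define the random variables
$$b_u(\tau)=\operatorname{bias}(Z_u\mid\Pi_\tau,S_u),\qquad q_u(\tau)=\Pr[S_u=\sigma\mid\Pi_\tau]\ \text{ evaluated at }\sigma=S_u.$$
Note that $b_u(0)=0$. For a leaf this holds because its sets are independent of $S_u$. For an inner node it follows from $Z_u=Z_{uk}$.

The next lemma says that it is expensive to learn the bit of a leaf whose context was unknown when the round began.

**LEMMA 3.2.** *For every leaf $u$, every $1\le\tau\le p$ and every $x>0$,*
$$\mathbb E\big[b_u(\tau)^2\cdot\mathbf 1\{q_u(\tau-1)\le x\}\big]\le80xK/N.$$

*Proof.* The inputs of different pairs are independent, and the inputs consistent with a prefix of the transcript form a product set. The pairs therefore remain independent given any prefix, and a message changes only the conditional distribution of its sender's pair.

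Let $\Pi'$ be the prefix that ends when the pair $u$ has spoken in round $\tau$. The pairs that determine $S_u$ have not yet spoken in this round, so
$$\Pr[S_u=\sigma\mid\Pi']=\Pr[S_u=\sigma\mid\Pi_{\tau-1}].$$
Call this probability $w_\sigma$. The pair $u$ does not speak again in this round. Hence, when $S_u=\sigma$, we have $b_u(\tau)=\operatorname{bias}(f(u,\sigma)\mid\Pi')$. The expectation in the lemma thus equals
$$\mathbb E\sum_\sigma w_\sigma\,\mathbf 1\{w_\sigma\le x\}\operatorname{bias}(f(u,\sigma)\mid\Pi')^2,$$
and Lemma 3.1 applies. $\square$

### 3.2 Finding an expensive leaf

We walk down the tree, looking for a leaf whose bit is learned while its context is still unknown. Let $\rho=3\cdot2^{-k}<1$. A *profile* is a sequence $g=(g_0,\ldots,g_{D-1})$ of nonnegative integers, where $1\le D\le p$. Think of $D$ as a deadline, and of $g_j$ as the number of $k$-bit blocks of the context that are unknown after round $j$.

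**DEFINITION 3.1.** A node $u$ is *$(g,\gamma)$-exposed* if there are disjoint events $E_1,\ldots,E_D$ such that:

1. $E_\tau$ is determined by $(\Pi_\tau,S_u)$.
2. On $E_\tau$ we have $q_u(j)\le\rho^{g_j}$ for all $j<\tau$.
3. $\sum_\tau\mathbb E[\mathbf 1_{E_\tau}b_u(\tau)]\ge\gamma$.

**LEMMA 3.3.** *If an inner node $u$ is $(g,\gamma)$-exposed, then there is an $r\in\{1,\ldots,D\}$ for which both of the following hold.*

*(i) The child $uk$ is $(g',\gamma/2)$-exposed, where $g'$ is obtained by adding $1$ to $g_0,\ldots,g_{r-1}$.*

*(ii) If $r<D$, then some child $ui$ with $i<k$ is $\big((g_0,\ldots,g_{r-1}),\,\gamma/(2k^2)\big)$-exposed.*

*Proof.* Let $G_\tau$ be the event that $q_u(j)\le\rho^{g_j}$ for all $j<\tau$. These events decrease with $\tau$, and $E_\tau\subseteq G_\tau$. Define
$$F_{i,\tau}=G_\tau\cap\{b_{ui}(\tau)>1/k\},\qquad F(j)=\bigcup_{i<k}\ \bigcup_{1\le\tau\le j}F_{i,\tau}.$$
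Let $r$ be the first index in $\{1,\ldots,D\}$ with $\Pr[F(r)]>\gamma/2$, or $r=D$ if there is none. In both cases $\Pr[F(r-1)]\le\gamma/2$. Since $S_{ui}$ extends $S_u$, we have $q_{ui}(j)\le q_u(j)$ for every child.

(i) Let $E'_\tau=E_\tau\setminus F(\min\{\tau,r\}-1)$. This event is determined by $(\Pi_\tau,S_{uk})$. Suppose that it holds, and let $j<\min\{\tau,r\}$. Then $b_{ui}(j)\le1/k$ for all $i<k$. Revealing $Z_{u0},\ldots,Z_{u(k-1)}$ one at a time, we get
$$q_{uk}(j)\le q_u(j)\Big(\frac{1+1/k}{2}\Big)^k\le\rho^{g_j+1}.$$
This gives condition 2.

As $Z_{uk}=Z_u$, Jensen's inequality gives $\mathbb E[\mathbf 1_{E_\tau}b_{uk}(\tau)]\ge\mathbb E[\mathbf 1_{E_\tau}b_u(\tau)]$. The events $E_\tau$ are disjoint, so replacing them by the $E'_\tau$ loses at most $\Pr[F(r-1)]\le\gamma/2$ in total.

(ii) If $r<D$, then $\Pr[F(r)]>\gamma/2$. For some $i<k$, the union of $F_{i,1},\ldots,F_{i,r}$ then has probability more than $\gamma/(2k)$. Use the events $F_{i,\tau}\setminus\bigcup_{j<\tau}F_{i,j}$. The $\tau$-th of them is determined by $(\Pi_\tau,S_{ui})$, is contained in $G_\tau$, and implies $b_{ui}(\tau)>1/k$. $\square$

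*Proof.* (Of Theorem 3.1.) The root is $(g,1/3)$-exposed for the zero profile of length $p$: take $E_p$ to be the whole space. Define the potential
$$\Psi(g)=\sum_j(1-\eta)^{g_j}.$$
Initially $\Psi=p$.

At an inner node, apply Lemma 3.3, and let $\Psi_1$ be the sum of the first $r$ terms of $\Psi$. If $\Psi_1\ge\Psi/(1+\eta)$, move to the child given by (i). The new potential is $\Psi-\eta\Psi_1\le\Psi/(1+\eta)$. Otherwise $r<D$, and we move to the child given by (ii). The new potential is then $\Psi_1<\Psi/(1+\eta)$.

After $h$ steps we reach a $(g,\gamma)$-exposed leaf $u$ with
$$\gamma=\tfrac13(2k^2)^{-h},\qquad \Psi(g)\le p(1+\eta)^{-h}\le(1+\eta)^{-(1-\eta)h}.$$
We have $\ln(1+\eta)\ge\eta(1-\eta)$ and $-\ln(1-\eta)\le\eta/(1-\eta)$. Every entry of $g$ is therefore at least $(1-\eta)^3h\ge(1-3\eta)h$. By the Cauchy–Schwarz inequality and Lemma 3.2,
$$\gamma^2\le\sum_\tau\mathbb E[\mathbf 1_{E_\tau}b_u(\tau)^2]\le80p\,\rho^{(1-3\eta)h}K/N.$$
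Substituting $K\le2(2k)^hpM$, $p\le2^h$ and $\rho^{(1-3\eta)h}\le3^hN^{-(1-3\eta)}$ gives the theorem. $\square$

## 4 Solving the lookup problem with a discounted path

Let $C_0$ be a sufficiently large absolute constant. Throughout this section,
$$n\ge C_0(12k^2)^hN,\qquad\lambda=1-1/n.\tag{2}$$
Let $P\le2(k+1)^h$ be the number of nodes of the tree. Put $L=3(2k+1)^h$ and $\Delta=n^{-3P-2}$. By (2) we have $LN\le n/2$, so $\lambda^{LN}\ge1/2$.

We build paths backwards, starting from the target. Prepending an edge of cost $c$ changes the discounted cost from $x$ to $c+\lambda x$. It is convenient to work first with *networks*, which are acyclic graphs with two kinds of edges. A *delay* edge maps $x$ to $\lambda x$. An *offset* edge maps $x$ to $x+\beta$, for a real number $\beta$. The *value* of a path is obtained by applying its edges, in order, to $0$.

**The basic idea.** The value of a path encodes a stack holding the current context. To read the stack, a path guesses its contents, and a wrong guess increases the value. Popping is harder. A path that subtracts a $1$ when the top bit is $0$ lowers its value, so a shortest path would like to cheat. We therefore compute each popped bit again and compare. Cheating then requires a wrong reading, and we choose the scales so that this costs more than the cheating gains.

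### 4.1 The network

Number the nodes $1,\ldots,P$ in postorder. Node number $j$ has *scale* $n^{-3j}$, and we write $\alpha(v)$ for the scale of $v$.

A stack $\sigma\in\{0,1\}^d$, with $d\le kh$, is identified with the integer that it represents in binary. The top bit is the least significant. A *layout* is a sequence of numbers $R(0)=0,R(1),\ldots,R(2^d-1)$, where $R(\sigma)$ is the value that encodes $\sigma$. Its *gaps* are the differences $R(\sigma+1)-R(\sigma)$. Each piece of the network is built for an incoming layout and determines an outgoing layout. We start with the empty stack, encoded by $0$.

**Readings.** Given $R$, let $\mu_\sigma=(\lambda^\sigma+\lambda^{\sigma+1})/2$, and define the outgoing layout $R'$ by
$$R'(\sigma+1)-R'(\sigma)=\mu_\sigma\big(R(\sigma+1)-R(\sigma)\big).$$
A *reading* has one route for each $\sigma$, which applies the map
$$\ell_\sigma(x)=R'(\sigma)+\lambda^\sigma(x-R(\sigma)).$$
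A path that takes this route *guesses* $\sigma$.

All routes share one chain of $2^d-1$ delay edges. In a *splitting* reading, the chain starts at the single entry. Route $\sigma$ follows it for $\sigma$ edges, and then takes an offset edge to its own exit. In a *merging* reading, route $\sigma$ has its own entry. It takes an offset edge to the chain, and follows the last $\sigma$ edges of the chain to the single exit.

**Pushes.** To push a bit $a$ of node $v$, we use an offset edge that adds $a\,\alpha(v)$. The outgoing layout is $R^+(\sigma a)=R(\sigma)+a\,\alpha(v)$.

**Pops.** Let $R^-(\sigma)=R(\sigma0)$ and $\Gamma(\sigma)=R(\sigma1)-R(\sigma0)$. For $a\in\{0,1\}$, the piece $\mathrm{Pop}_a$ is a splitting reading for $R^-$ whose exits are identified. Its offsets are changed so that route $\sigma$ applies
$$x\mapsto\ell_\sigma(x-a\Gamma(\sigma)).$$
Its outgoing layout is $(R^-)'$, which does not depend on $a$.

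**The network of a node.** The network $\mathrm{Net}(u)$ has one entry and two exits, numbered $0$ and $1$.

If $u$ is a leaf, then $\mathrm{Net}(u)$ consists of a splitting reading, a vertex for each element of $U$, and two merging readings. The $b$-th merging reading ends at exit $b$. These parts are connected by delay edges, called *input edges*:

- Exit $\sigma$ of the splitting reading is joined to every element of $X(u,\sigma)$.
- Every element $(b,i)\in Y(u,\sigma)$ is joined to entry $\sigma$ of the $b$-th merging reading.

Each layer of input edges multiplies the layout by $\lambda$, so both merging readings are built for $\lambda^2R'$.

If $u$ is an inner node, then $\mathrm{Net}(u)$ is assembled from fresh copies of the networks of its children, in three stages:

1. For $i=0,\ldots,k-1$, place $\mathrm{Net}(ui)$. From its exit $a$, push the bit $a$ of node $ui$. Both pushes lead to the entry of the next piece.
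2. Place $\mathrm{Net}(uk)$. From its exit $b$, continue through a separate copy of stage 3, which ends at exit $b$ of $\mathrm{Net}(u)$.
3. For $i=k-1,\ldots,0$, place two parallel branches $a=0,1$. Branch $a$ consists of $\mathrm{Pop}_a$ followed by $\mathrm{Net}(ui)$, and continues only from exit $a$ of this copy.

Parallel copies have the same layouts, and no layout depends on the input. The stack on entering $\mathrm{Net}(u)$ has $\|u\|$ bits. The nodes whose bits are on the stack always appear in postorder. Throughout $\mathrm{Net}(u)$, they all precede $u$ in postorder.

The network of an inner node contains $5k+1$ networks of children, and a path traverses $2k+1$ of them. The network of the root therefore has $O((6k)^hN)$ vertices and offset edges. A path through it has exactly $L-1$ offset edges and at most $LN$ delay edges. The number of offset edges on a path from the entry to a given vertex depends only on that vertex.

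### 4.2 Correctness

Assign the gap between $\sigma$ and $\sigma+1$ to the node at the first position where these strings differ.

**LEMMA 4.1.** *In every layout, each gap of a node $v$ lies in $[\alpha(v)/4,\,2\alpha(v)]$.*

*Proof.* We use induction along the construction. The gap equals $\alpha(v)$ when the bit of $v$ is pushed. A push or pop of a node above $v$ adds or subtracts at most $2n^{-3}\alpha(v)$, and there are at most $L$ of these. Readings and input edges multiply the gap by factors that are at most $1$, and whose product is at least $\lambda^{LN}\ge1/2$. The claim follows, as $2Ln^{-3}\le1/4$. $\square$

In particular, all layouts lie in $[0,2Nn^{-3}]$, and all offsets have absolute value at most $1$.

Consider a path through the network of the root. Its *stack* consists of the bits it has pushed and not yet popped. Here $\mathrm{Pop}_a$ removes the top bit, whether or not that bit equals $a$. A reading is *wrong* if its guess differs from the stack. In a pop, we compare the guess with the stack after the removal. The *scale* of a wrong reading is the scale of the top node of that stack. A pop is *false* if its reading is right but $a$ differs from the removed bit.

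If the current value is $x$, the stack is $\sigma$ and the layout is $R$, then the *deviation* of the path is $y=x-R(\sigma)$.

**LEMMA 4.2.** *Each reading, push, pop or input edge changes $y$ to $\lambda^jy+\xi$, where $j$ is the number of delay edges used, and:*

*(i) $\xi\ge\alpha/(32n)$ for a wrong reading of scale $\alpha$, including one in a pop;*

*(ii) $\xi\ge-2\alpha(v)$ for a false pop of the bit of $v$;*

*(iii) $\xi=0$ in all other cases.*

*Proof.* Pushes and input edges clearly have $\xi=0$. Consider a reading with stack $\sigma$ and guess $\sigma'$. It has $\xi=\ell_{\sigma'}(R(\sigma))-R'(\sigma)$, which is $0$ if $\sigma'=\sigma$. Otherwise,
$$\xi=\sum_{i=\min\{\sigma,\sigma'\}}^{\max\{\sigma,\sigma'\}-1}\big|\lambda^{\sigma'}-\mu_i\big|\,\big(R(i+1)-R(i)\big).$$
In each term the first factor is at least $\lambda^N(1-\lambda)/2\ge1/(4n)$. The second is at least $\alpha/4$, by Lemma 4.1. Hence $\xi\ge\alpha/(16n)$.

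If $\mathrm{Pop}_a$ removes the bit $a^*$ of $v$, then $\xi$ has the additional term $\lambda^{\sigma'}\big(a^*\Gamma(\sigma)-a\Gamma(\sigma')\big)$. This term vanishes when $\sigma'=\sigma$ and $a=a^*$, and its absolute value is always at most $2\alpha(v)$. If the reading is wrong, then $2\alpha(v)\le2n^{-3}\alpha\le\alpha/(32n)$. $\square$

**LEMMA 4.3.** *Let $z$ be the answer. In the network of the root, some path to exit $z$ has value $0$, and every path to exit $1-z$ has value at least $\Delta$.*

*Proof.* We first note the following fact.

> $(*)$ A traversal of $\mathrm{Net}(u)$ that starts with stack $\sigma$ and has no wrong reading ends at exit $f(u,\sigma)$.

At a leaf, such a traversal passes through the unique element of $X(u,\sigma)\cap Y(u,\sigma)$. At an inner node, the fact follows by induction from stages 1 and 2.

Consider the path that always guesses its stack, uses the common element at every leaf, and takes the branch of the true top bit at every pop. By $(*)$ it never gets stuck in stage 3, and it reaches exit $z$. By Lemma 4.2 its deviation is $0$. The final stack is empty, so its value is $0$.

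Now consider a path to exit $1-z$. By $(*)$ it has a wrong reading. Let $\alpha^*$ be the largest scale of its wrong readings.

Suppose that the path falsely pops the bit of a node $v$. It traverses $\mathrm{Net}(v)$ just before pushing this bit, and again just after popping it. The two traversals start with the same stack and end at different exits. By $(*)$, one of them contains a wrong reading. The top node at that reading precedes $v$ in postorder, so $\alpha(v)\le n^{-3}\alpha^*$.

The final value is the sum of the terms $\xi$ of Lemma 4.2, each multiplied by a factor in $[1/2,1]$. It is therefore at least
$$\frac{\alpha^*}{64n}-\frac{2L\alpha^*}{n^3}\ \ge\ \frac{\alpha^*}{128n}\ \ge\ \Delta.\qquad\square$$

### 4.3 Small integer costs

It remains to replace the offset edges, whose offsets are long real numbers. We use expansions in a rational base (cf. [1]).

**LEMMA 4.4.** *Let $\Lambda\ge1$ be an integer, and let $\beta\in[-1,1]$ be an integer multiple of $n^{1-\Lambda}$. Then $\beta=\sum_{i<\Lambda}c_i\lambda^i$ for integers $c_i$ with $|c_i|\le2n^2$.*

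*Proof.* For $i=\Lambda-1,\ldots,1$, the remainder is a multiple of $n^{-i}$. As $(n-1)^i$ is invertible modulo $n$, there is a $c_i\in\{0,\ldots,n-1\}$ such that subtracting $c_i\lambda^i$ leaves a multiple of $n^{1-i}$. The last remainder $c_0$ is an integer, and $|c_0|\le1+n\sum_i\lambda^i\le1+n^2$. $\square$

Join exit $1$ of the root's network to a new vertex $s$ by an edge of offset $-\Delta/2$. Let $\Lambda=3P+5$. By (2), $\lambda^{\Lambda L}\ge1/2$.

Give each delay edge cost $0$. Consider an edge of offset $\beta$ that is the $i$-th offset edge on the paths through it. Round $\lambda^{i\Lambda}\beta$ towards zero to a multiple $\beta'$ of $n^{1-\Lambda}$. By Lemma 4.4, we can replace the edge by a path of $\Lambda$ edges with integer costs that maps $x$ to $\lambda^\Lambda x+\beta'$. Finally, reverse all edges.

A network path of value $y$ that ends at $s$ becomes a path from $s$ to the entry. Its discounted cost differs from $\lambda^{\Lambda L}y$ by at most $Ln^{1-\Lambda}\le\Delta/8$. By Lemma 4.3, if the answer is $1$, some such path costs at most $-\Delta/8$. If the answer is $0$, they all cost at least $\Delta/8$.

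Add $3n^2$ to every cost, and join the entry to a new vertex $t$ by an edge of cost $3n^3$. This increases the cost of each of these paths by exactly $3n^3$, since
$$\sum_{i<j}3n^2\lambda^i+3n^3\lambda^j=3n^3\qquad\text{for every }j.$$
Add a direct edge $(s,t)$ of cost $3n^3$.

The graph has $O(\Lambda(6k)^hN)\le n$ vertices, and we pad it to exactly $n$. Give every vertex other than $t$ that has no edge to $t$ such an edge, of cost $13n^3$. As $\lambda^n\ge1/4$, a path that uses one of these edges costs more than $3n^3+1$. We have proved:

**THEOREM 4.1.** *Under (2), every input of the lookup problem defines an acyclic $n$-vertex graph with costs in $\{1,\ldots,13n^3\}$. Its edges consist of a fixed set and, for each player, a set determined by that player's input. If the answer is $1$, then $d(s,t)\le3n^3-\Delta/8$. If the answer is $0$, then the edge $(s,t)$, of cost $3n^3$, is the unique discounted shortest path from $s$ to $t$.*

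## 5 Passes and space

### 5.1 The lower bound

*Proof.* (Of Theorem 2.1.) Let $\eta=\varepsilon/7$, and let $k\ge2$ be the smallest integer with $96k^5\le2^{\eta k}$. Thus $k=O(\eta^{-1}\log\eta^{-1})$. Let $h$ be the largest integer with $C_02^{(1+\eta)kh}\le n$. Then (2) holds, and $N=\Omega(n^{1/(1+\eta)})$, with a constant that depends on $\varepsilon$.

We have $P\le2n^\eta$, so $\Delta/8>2\cdot2^{-n^\varepsilon}$ for large $n$. By Theorem 4.1, each of the three tasks therefore determines the answer of the lookup problem.

Order the stream with the fixed edges first, followed by the edges of the players in their speaking order. An algorithm with $p$ passes and $M$ bits of memory gives a $p$-round protocol. Each player runs the algorithm on its edges and writes the memory on the board. By averaging, we may fix the random bits so that the success probability on the distribution of Section 3 is at least $2/3$.

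If $p\le(1+\eta)^{\eta h}$, then Theorem 3.1 gives
$$M\ge N^{2-4\eta}/1440=\Omega(n^{2-6\eta}),$$
which exceeds $n^{2-\varepsilon}$ for large $n$. Finally, $(1+\eta)^{\eta h}=n^{\Omega(\eta^2/k)}$, which gives the stated $\delta$. $\square$

### 5.2 An upper bound

The sampling method used in [14] shows that, for task (ii), $\delta$ must tend to $0$ with $\varepsilon$.

**THEOREM 5.1.** *Let $1\le p\le n$ and $b\ge\log n$. On the graphs of Theorem 2.1, $d(s,t)$ can be computed with additive error $2^{-b}$, with high probability, using $p$ passes and $\tilde O(n^2b/p)$ bits.*

*Proof.* Let $W$ consist of $s$, $t$ and $\Theta((n/p)\log n)$ random vertices. With high probability, $W$ cuts a fixed shortest path into segments of at most $p$ edges.

Let $d_i(v,w)$ be the least discounted cost of an $i$-edge path from $v$ to $w$. Pass $i$ computes
$$d_i(v,w)=\min_{(v,v')\in E}\ c(v,v')+\lambda d_{i-1}(v',w),\qquad v\in V,\ w\in W.$$
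We keep the last two arrays, and all earlier entries with $v\in W$. This is $\tilde O(n^2/p)$ numbers.

Without further passes, solve $y(t)=0$ and $y(v)=\min_{i\ge1,\,w\in W}\{d_i(v,w)+\lambda^iy(w)\}$, for $v\in W\setminus\{t\}$, by at most $|W|$ iterations. Then $y(s)=d(s,t)$. Rounding errors only add up along a path, so $b+O(\log n)$ bits per number suffice. $\square$

## 6 Open problems

Is there a polynomial pass lower bound for undiscounted shortest paths, or for discounted distances with additive error $1/\mathrm{poly}(n)$? Is there one for a constant discount factor and small costs? Can the exponent $\delta$ in Theorem 2.1 be improved to $\Omega(\varepsilon)$?
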